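# OPTIMAL KNOTS WITH A PRESCRIBED DISTRIBUTION FOR MERCER KERNELS WITH GEOMETRIC EIGENVALUE DECAY ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a zonal Mercer kernel on $S^q$, $q\ge2$, whose eigenvalues are positive and satisfy $\lambda_l^{1/l}\to\gamma\in(0,1)$. For every probability measure $\nu$ on $S^q$, we determine the best exponential rate, on the scale $N^{1/q}$, at which the power function of $K$ can decay along sets of $N$ knots with limit distribution $\nu$. The rate is given by a linear extremal problem for plurisubharmonic functions.

*Key words and phrases:* Reproducing kernel Hilbert spaces, Power function, Spherical harmonics, Analytic discs.

## 1. INTRODUCTION

The method of D. X. Zhou [1, 2] estimates the covering number of a ball in a reproducing kernel Hilbert space $\mathcal H_K$ through two quantities attached to a finite knot set $X$. One is the norm of the inverse of $A_X=(K(x,y))_{x,y\in X}$. The other is the maximum of the power function,

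$$\varepsilon_K(X)=\sup_x\inf_{c}\Big\|K(x,\cdot)-\sum_{y\in X}c_yK(y,\cdot)\Big\|_K=\sup\{\|f\|_\infty:\ \|f\|_K\le1,\ f|_X=0\},\tag{1}$$

which is also the worst case error of kernel interpolation on $X$. Sheng, Wang and Chen [3] applied this method on the sphere, using norming sets as in [4]. For exponentially decaying eigenvalues and a maximal separated set of $N$ knots, they obtained $\varepsilon_K(X)\le Ce^{-cN^{1/q}}$. Later estimates of the covering number are in [5].

These knots fill the sphere evenly, but for analytic kernels the power function can tend to zero even when the knots avoid an open set (see [6]). In one variable, zeros can be divided out, and rates of convergence are read from a potential of the limit distribution of the knots (see [7, 8]). We ask what a given distribution permits on a sphere of dimension at least two. We first fix the notation.

Let $q\ge2$. Let $S=S^q\subset\mathbb R^{q+1}$ be the unit sphere, with geodesic distance $d$ and normalized surface measure $\mu$. Let $Y_{l,j}$, $1\le j\le d_l$, be real spherical harmonics of degree $l$ which form an orthonormal basis of $L^2(\mu)$. They satisfy the addition formula (see [9])

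$$\sum_{j=1}^{d_l}Y_{l,j}(x)Y_{l,j}(y)=d_lP_l(x\cdot y),\qquad P_l(1)=1.\tag{2}$$

The space $\Pi_k$ of complex polynomials of degree at most $k$ on $S$ has dimension $D_k=(2/q!+o(1))k^q$. Throughout the paper,

$$K(x,y)=\sum_{l=0}^\infty\lambda_ld_lP_l(x\cdot y),\qquad \lambda_l>0,\qquad \lambda_l^{1/l}\to\gamma=e^{-2\tau},\quad 0<\tau<\infty.\tag{3}$$

This includes the Poisson kernel $(1-\gamma^2)(1-2\gamma\,x\cdot y+\gamma^2)^{-(q+1)/2}$ and the kernels of [3, Theorem 3.2]. The functions $\sqrt{\lambda_l}Y_{l,j}$ form an orthonormal basis of $\mathcal H_K$. We allow complex coefficients, which does not change (1).

Every point of the quadric $Q=\{z\in\mathbb C^{q+1}:z\cdot z=1\}$ has the form $z=x\cosh t+iy\sinh t$, with $x,y$ real and orthonormal and $t\ge0$. Put

$$V(z)=t,\qquad\Omega_t=\{z\in Q:V(z)<t\},\qquad\Omega=\Omega_\tau.$$

For a probability measure $\nu$ on $S$, define

$$\kappa(\nu)=\inf\left\{\frac{\int u\,d\nu}{\int u\,d\mu}:\ u\text{ bounded, negative and plurisubharmonic on }\Omega\right\}.\tag{4}$$

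A sequence of $N$-point sets $X_N\subset S$ *has distribution* $\nu$ if $N^{-1}\sum_{x\in X_N}\delta_x\to\nu$ weakly.

The distribution does not determine the rate. Knots on $o(N^{1/q})$ great circles can have any distribution, and a product of linear forms vanishing on them gives $\ln\varepsilon_K(X_N)\ge-o(N^{1/q})$. The question is therefore the *best* rate compatible with $\nu$. We prove that, for every $\nu$,

$$\min_{(X_N)\text{ with distribution }\nu}\ \liminf_{N\to\infty}\frac{\ln\varepsilon_K(X_N)}{N^{1/q}}=-\tau\Big(\frac{q!}2\,\kappa(\nu)\Big)^{1/q}.\tag{5}$$

For $\nu=\mu$ one has $\kappa=1$, and (5) is known in substance. It follows from a dimension count and interpolation at Fekete points, which are equidistributed [10, 11], and it is an instance of the width asymptotics in Kolmogorov's problem [12]. We know of no earlier determination of the optimum for a nonuniform $\nu$ in dimension $q\ge2$. Our extremal knots form tight clusters. That the manner in which points collide matters in several variables is known for pluricomplex Green functions [13].

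Section 2 gives the lower bound in (5), and a second lower bound in terms of $\|A_X^{-1}\|$. Section 3 constructs knots which attain (5) and estimates $\kappa(\nu)$. It ends by showing that, in a cap and for $\gamma$ near $1$, clustered knots are much better than separated ones.

We write psh for plurisubharmonic, and use the compactness theorem for psh functions and Hartogs' lemma without further reference (see [14]). The function $V$ is psh, because

$$e^{V(z)}=\max\{|z\cdot(x-iy)|:\ x,y\text{ real and orthonormal}\}.\tag{6}$$

Continuation of (2) and Laplace's integral for $P_l$ give

$$\sum_j|Y_{l,j}(z)|^2=d_lP_l(\cosh2V(z))\le d_le^{2lV(z)},\qquad P_l(\cosh2t)^{1/l}\to e^{2t}.\tag{7}$$

Hence functions in $\mathcal H_K$ extend holomorphically to $\Omega$.

Let $\mathcal A_t$ be the closure of the polynomials in $L^2(\Omega_t)$ for the normalized volume measure. By Schur's lemma the $Y_{l,j}$ are orthogonal in $\mathcal A_t$, with norms independent of $j$. By (7) these norms are at most $e^{lt}$ and equal $e^{lt+o(l)}$. Thus $\mathcal A_t$ embeds continuously in $\mathcal H_K$ for $t>\tau$.

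Finally, $\rho(z)=z/\sqrt{z\cdot z}$ is the holomorphic retraction of the pseudoconvex domain $\{\operatorname{Re}z\cdot z>0\}$ onto $Q$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$, and $[a]$ is the integer part of $a$.

## 2. THE LOWER BOUND ESTIMATES

The first estimate holds for arbitrary knots.

**Theorem 2.1.** *Let $K$ satisfy (3), and let $(X_N)$ have distribution $\nu$, where $N$ may run through a subsequence. Then*

$$\liminf N^{-1/q}\ln\varepsilon_K(X_N)\ge-\tau\big(q!\,\kappa(\nu)/2\big)^{1/q}.\tag{8}$$

The second relates the two quantities of Zhou's method when the knots lie in a cap.

**Theorem 2.2.** *Let $0<\alpha<\pi$ and $\omega=e^{-\pi(\pi-\alpha)/(2\tau)}$. There is $\tau_0(\alpha)>0$ such that, if $K$ satisfies (3) with $\tau<\tau_0$, every set $X$ of $N$ points in a cap of radius $\alpha$ satisfies*

$$\ln\varepsilon_K(X)\ge-C\omega\ln\big(N\|A_X^{-1}\|\big)-C_{K,\alpha},\tag{9}$$

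*where $C$ is absolute. If the sets $X_N$ lie in this cap and have mutual distances at least $\beta N^{-1/q}$, with $\beta>0$ fixed, then*

$$\liminf N^{-1/q}\ln\varepsilon_K(X_N)\ge-C_q\,\tau\omega/\beta.\tag{10}$$

The proofs need three lemmas.

**Lemma 2.1.** *Let $a\ge0$. Suppose that $\int\ln|p|\,d\nu\le a\int\ln|p|\,d\mu$ for every polynomial map $p=(p_1,\dots,p_r)$ whose Euclidean norm satisfies $0<|p|<1$ on $\overline\Omega$. Then $a\le\kappa(\nu)$.*

*Proof.* Let $u$ be as in (4). Extend $\max(u,C(V-\tau))$ by $C(V-\tau)$ outside $\Omega$. This gives a psh function $\tilde u$ on $Q$ which is nonpositive on $\overline\Omega$ and, for large $C$, equals $u$ on $S$.

A psh function on a Stein manifold is a decreasing limit of continuous psh functions [15]. Take such a sequence $u_j\downarrow\tilde u-\epsilon$. For large $j$ we have $u_j<0$ on $\overline\Omega$.

By Bremermann's theorem (see [16]), a continuous psh function on a pseudoconvex domain is, on each compact set, a uniform limit of functions $n^{-1}\ln\max_i|f_i|$ with finitely many holomorphic $f_i$. Apply this to $u_j\circ\rho$. On $\overline\Omega$ the $f_i$ can be approximated by polynomials, and after taking high powers the maximum can be replaced by the Euclidean norm. The hypothesis thus gives $\int u_j\,d\nu\le a\int u_j\,d\mu$. Let $j\to\infty$ and $\epsilon\to0$. ∎

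The next lemma is a standard result of Szegő type.

**Lemma 2.2.** *For a positive continuous $g$ on $S$, let $T_k(g)$ be the compression to $\Pi_k$ of multiplication by $g$ in $L^2(\mu)$. Then*

$$\ln\det T_k(g)\ge D_k\int\ln g\,d\mu.\tag{11}$$

*If $g$ is a fixed polynomial, the two sides differ by $o(D_k)$.*

*Proof.* Let $f_j$ be orthonormal eigenfunctions. By (2), $\sum|f_j|^2=D_k$. Jensen's inequality gives $\ln\int g|f_j|^2d\mu\ge\int|f_j|^2\ln g\,d\mu$, and summation gives (11).

For a polynomial $g$, the operators $T_k(g)^n$ and $T_k(g^n)$ agree on $\Pi_{k-n\deg g}$, which has codimension $o(D_k)$. Hence $D_k^{-1}\operatorname{tr}T_k(g)^n\to\int g^nd\mu$ for each $n$. Now approximate the logarithm by polynomials on $[\min g,\max g]$. ∎

**Lemma 2.3.** *For $y\in S$ and $0<t\le1$ there is a function $b$, a locally uniform limit of polynomials on $\Omega_t$, such that $|b|<1$ and, for $x\in S$ and $\theta=d(x,y)$,*

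$$-\ln|b(x)|\ge4e^{-\pi\theta/(2t)},\qquad -\ln|b(x)|\le C_0e^{-\pi\theta/(2t)}\ \text{ if }\theta\ge t.\tag{12}$$

*Here $C_0$ is absolute.*

*Proof.* For $z\in\Omega_t$, the number $z\cdot y$ lies in the ellipse $\{\cos\zeta:|\operatorname{Im}\zeta|<t\}$. Put

$$b(z)=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(\zeta+2\pi j)}{4t},\qquad z\cdot y=\cos\zeta.$$

The product is even and $2\pi$-periodic in $\zeta$, so it is a holomorphic function of $\cos\zeta$ in the ellipse. The bounds follow from $-\ln\tanh s=2\operatorname{artanh}e^{-2s}$. ∎

*Proof of Theorem 2.1.* Put $n=N^{1/q}$. Suppose that $t>0$ and $\varepsilon_K(X_N)\le e^{-t\tau n}$ along a subsequence. We must show that $2t^q/q!\le\kappa(\nu)$.

Fix $0<t_1<t_2<t$ and a map $p$ as in Lemma 2.1. Choose $\tau'>\tau$ with $t_1\tau'<t_2\tau$ and $|p|\le1$ on $\Omega_{\tau'}$. Put $k=[t_1n]$ and $W=e^{t_2\tau n}$, and give $\mathcal A_{\tau'}$ the norm

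$$\|f\|_*^2=\|f\|_{\mathcal A_{\tau'}}^2+W^2\|f\|_2^2.$$

Let $\mathcal I$ be the subspace of functions vanishing on $X_N=\{x_1,\dots,x_N\}$. Uniformly for $f\in\mathcal I$ and $g\in\Pi_k$,

$$W\|f\|_2\le o(1)\|f\|_{\mathcal A_{\tau'}},\qquad\|g\|_{\mathcal A_{\tau'}}\le e^{k\tau'}\|g\|_2\le o(1)W\|g\|_2.$$

Therefore $|\langle f,g\rangle_*|\le o(1)\|f\|_*\|g\|_*$. It follows that the norm of $g$ in the $N$-dimensional quotient $\mathcal A_{\tau'}/\mathcal I$ is $(1+o(1))W\|g\|_2$.

Let $M_j$ be multiplication by $p_j$ on this quotient, and let $B=\sum_jM_j^*M_j$. Since $|p|\le1$, we have $B\le I$. Since $\min_S|p|>0$, we also have, for $g\in\Pi_k$,

$$\langle Bg,g\rangle\le\sum_j\|p_jg\|_*^2\le(1+o(1))W^2\int|p|^2|g|^2d\mu.$$

By the min-max principle, the $D_k$ smallest eigenvalues of $B$ are at most $1+o(1)$ times the corresponding eigenvalues of $T_k(|p|^2)$. The others are at most $1$. Lemma 2.2 gives

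$$\ln\det B\le D_k\int\ln|p|^2d\mu+o(N).$$

The classes of functions vanishing at $x_{i+1},\dots,x_N$ form a flag which is invariant under all the $M_j$. In an orthonormal basis adapted to it, $M_j$ is upper triangular with diagonal $(p_j(x_i))_i$. Stack these matrices vertically. The $i$th column of the resulting matrix is at distance at least $|p(x_i)|$ from the span of the preceding columns. Hence

$$\det B\ge\prod_{i=1}^N|p(x_i)|^2.$$

Combine the two bounds, divide by $N$ and pass to the limit:

$$\int\ln|p|\,d\nu\le\frac{2t_1^q}{q!}\int\ln|p|\,d\mu.$$

Lemma 2.1 gives $2t_1^q/q!\le\kappa(\nu)$. Let $t_1\to t$. ∎

*Proof of Theorem 2.2.* Choose $\tau_0\le1$ so that $2C_0\omega\le1$ for $\tau<\tau_0$. Choose $t\in(\tau,1)$ with $e^{-\pi(\pi-\alpha)/(2t)}\le2\omega$. Let $y$ be the center of the cap, take $b$ from Lemma 2.3, and put $f=b^j$ and $s=je^{-\pi\alpha/(2t)}$. Then $\|f\|_K$ is bounded independently of $j$, and

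$$|f|\le e^{-4s}\ \text{ on }X,\qquad|f(-y)|\ge e^{-2C_0\omega s}\ge e^{-s}.$$

The kernel interpolant $g$ of $f$ on $X$ satisfies $\|g\|_K\le(N\|A_X^{-1}\|)^{1/2}e^{-4s}$. Note that $\|A_X^{-1}\|\ge1/K(y,y)$. Choose $j$ so that $s-\ln(N\|A_X^{-1}\|)\in[C_1,C_1+1]$, with $C_1=C_1(K)$ large. Then $\|g\|_K\le1$ and $|g(-y)|\le e^{-s}/2$. Using $f-g$ in (1) gives (9).

For (10) we use a bound of a known type (cf. [17]). Let the mutual distances be at least $h$. The function

$$F(\theta)=\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^{2q}$$

is a polynomial in $\cos\theta$ of degree less than $qj$, and $F(\theta)\le\min\{1,(\pi/(j\theta))^{2q}\}$. For $j=[C_q/h]+1$, the off-diagonal row sums of $(F(d(x,x')))_{x,x'\in X}$ are at most $1/2$. Every data vector $c$ therefore has an interpolant $g\in\Pi_{qj}$ with $\|g\|_2\le2\sqrt N|c|$. Hence

$$\|A_X^{-1}\|\le4N\big/\min_{l\le qj}\lambda_l.$$

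Insert this in (9), with $h=\beta N^{-1/q}$. ∎

**Corollary 2.1.** *If $K$ satisfies (3) and $N^{-1/q}\ln\varepsilon_K(X_N)\to-\tau(q!/2)^{1/q}$, then $(X_N)$ has distribution $\mu$.*

*Proof.* By Theorem 2.1, every weak cluster point $\nu$ has $\kappa(\nu)\ge1$. Taking $u=\pm\operatorname{Re}p-C$ in (4) gives $\int p\,d\nu=\int p\,d\mu$ for all real polynomials $p$. ∎

## 3. THE UPPER BOUND ESTIMATES

We now show that (8) is attained, with no regularity assumption on $\nu$.

**Theorem 3.1.** *Let $q\ge2$, let $K$ satisfy (3), and let $\nu$ be a probability measure on $S^q$. There are $N$-point sets $X_N\subset S^q$ with distribution $\nu$ such that $\max_{x\in X_N}d(x,\operatorname{supp}\nu)\to0$ and*

$$\lim_{N\to\infty}N^{-1/q}\ln\varepsilon_K(X_N)=-\tau\big(q!\,\kappa(\nu)/2\big)^{1/q}.\tag{13}$$

The constant $\kappa(\nu)$ can be estimated by an integral on the real sphere.

**Theorem 3.2.** *Put $I(\nu)=\min_{y\in S}\int e^{-\pi d(x,y)/(2\tau)}d\nu(x)$. Then*

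$$\kappa(\nu)\ge\frac{c_q}{1+\tau}\,I(\nu)>0,\qquad\text{and}\qquad\kappa(\nu)\le C_q\tau^{-q}I(\nu)\ \text{ if }\tau\le1.\tag{14}$$

The knots of Theorem 3.1 come in clusters of $m$ points, where $N^{1/q}\ll m\ll N^{2/q}$. Each cluster lies near the center of an analytic disc in $\Omega$. Lemma 3.5 shows that such a cluster contributes as much as $m$ knots spread along the *boundary* of the disc. Lemma 3.2 chooses the discs so that a fraction $\kappa(\nu)$ of their boundaries is spread uniformly near $S$. The construction is an existence proof, and it gives no bound on the conditioning of the knots.

We begin with two properties of psh functions on real submanifolds.

**Lemma 3.1.** *Let $v_j$ be locally uniformly bounded psh functions on $\Omega$ which converge in $L^1_{\rm loc}$ to a psh function $v$.*

(i) *If $z_j\to z\in\Omega$, then $v_j(Rz_j)\to v(Rz)$ in $L^1$ of the Haar measure of $R\in SO(q+1)$. In particular, $v_j\to v$ in $L^1(\mu)$.*

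(ii) *If $v\le c$ holds $\mu$-almost everywhere, then it holds everywhere on $S$.*

*Proof.* A subharmonic $u\le0$ on $\{|\zeta|<4\}$ satisfies

$$\int_{-1}^1|u(x)|\,dx\le C\min_{|\zeta|\le1}|u(\zeta)|.\tag{15}$$

By the Riesz representation it suffices to check this for harmonic functions and for Green functions. It is immediate when the pole has modulus at most $2$, and it follows from Harnack's inequality in the other cases.

Now let $u$ be bounded and psh on an open subset of $\mathbb C^n$. For a real point $x$, let $U(x,\delta)$ be the maximum of $u$ on the closed polydisc of radius $\delta$ about $x$. It is increasing and convex in $\ln\delta$. Applying (15) to $u-U(x,4\delta)$ in each variable gives

$$\delta^{-n}\int_{x+[-\delta,\delta]^n}|u-U(x,4\delta)|\le C\big(U(x,4\delta)-U(x,\delta)\big)\le\frac{C'\|u\|_\infty}{\ln(1/\delta)},\tag{16}$$

locally uniformly in $x$. Since $U(x,4\delta)\ge u(x)$, this proves (ii), in holomorphic coordinates in which $S$ is $\mathbb R^q$.

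If uniformly bounded psh functions $u_j$ converge to $u$ in $L^1_{\rm loc}$, their maxima on each polydisc converge. Cover a compact subset of $\mathbb R^n$ by small cubes and use (16). It follows that $u_j\to u$ in $L^1_{\rm loc}$ on $\mathbb R^n$.

For (i), apply this to $u_j(g)=v_j(gz_j)$ in exponential coordinates on $SO(q+1,\mathbb C)$ near $SO(q+1)$. These functions converge in $L^1_{\rm loc}$ to $v(gz)$, because $g\mapsto gz$ is a submersion. ∎

A *disc* is a holomorphic map $\phi$ from a neighborhood of $\{|\zeta|\le1\}$ to $\Omega$. Its boundary measure $\sigma_\phi$ is the image under $\phi$ of normalized arc length on the unit circle $\mathbb T$. Put $\phi^*(\zeta)=\overline{\phi(\bar\zeta)}$. We call $\phi$ *real* if $\phi=\phi^*$, in which case it maps $[-1,1]$ into $S$.

We use the theorem of Poletsky [18], in its form for manifolds [19]: *if $g$ is bounded and continuous on $\Omega$, then $z\mapsto\inf\{\int g\,d\sigma_\phi:\phi(0)=z\}$ is psh.* The next lemma adapts the resulting duality between discs and Jensen measures (cf. [20]) to real discs.

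**Lemma 3.2.** *There are finitely supported probability measures $\alpha_j$ on the set of real discs centered in $\operatorname{supp}\nu$ such that, weakly on $\overline\Omega$,*

$$\int\delta_{\phi(0)}\,d\alpha_j(\phi)\to\nu,\qquad\int\sigma_\phi\,d\alpha_j(\phi)\to\sigma\quad\text{for some }\sigma\ge\kappa(\nu)\mu.$$

*Proof.* First allow all discs centered in $\operatorname{supp}\nu$. Let $\mathcal C$ be the weakly closed convex hull of the pairs $(\delta_{\phi(0)},\sigma_\phi)$. It is compact, so the set obtained from it by subtracting arbitrary positive measures in the second component is closed and convex.

Suppose that this set does not contain $(\nu,\kappa(\nu)\mu)$. By the Hahn–Banach theorem there are continuous functions $h$ and $g\ge0$ such that

$$\int h\,d\nu+\kappa(\nu)\int g\,d\mu>\sup_{\operatorname{supp}\nu}(h-u),\qquad\text{where } u(z)=\inf_{\phi(0)=z}\int(-g)\,d\sigma_\phi.$$

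The function $u$ is bounded and psh, and $u\le-g\le0$. Hence $\kappa(\nu)\int|u|\,d\mu>\int|u|\,d\nu$, contrary to (4).

Since $\mu$ is invariant under conjugation, it remains to approximate $\frac12(\sigma_\phi+\sigma_{\phi^*})$ by boundary measures of real discs with the same center $x=\phi(0)\in S$. Given $\delta>0$, choose an exponential of a polynomial, $\chi$, with the following properties:

- $|\chi|\le1$ on $\mathbb T$;
- $|\chi|\le\delta$ on the closed lower semicircle;
- $|\chi|\ge1-\delta$ on the upper semicircle, outside a set of length $\delta$.

Then $|\chi\chi^*|\le\delta$ on the unit disc. Put

$$\psi(\zeta)=\rho\big(\phi(\zeta^j\chi(\zeta))+\phi^*(\zeta^j\chi^*(\zeta))-x\big).$$

At each $\zeta$, one of the first two terms is within $O(\sqrt\delta)$ of $x$. So for small $\delta$ the map $\psi$ is a real disc with center $x$. As $j\to\infty$, the pair $(\zeta,\zeta^j)$ becomes equidistributed on $\mathbb T^2$. Letting $j\to\infty$ and then $\delta\to0$ gives the required approximation. ∎

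From now on $k$ is a large integer, and

$$s=[k^{3/4}],\qquad m=s^2,\qquad r=\exp(-k^{-1/4}).$$

For $F$ holomorphic on the unit disc, $\langle F\rangle\in\mathbb C^m$ is the vector of its first $m$ Taylor coefficients. Define the triangular Toeplitz matrix $T[F]$ by $T[F]\langle G\rangle=\langle FG\rangle$. Then $\|T[F]\|\le\sup|F|$ and $\det T[F]=F(0)^m$.

The next lemma perturbs a disc so that polynomials of degree $o(k)$ produce all $m$ Taylor coefficients. It needs $q\ge2$.

**Lemma 3.3.** *Let $\phi$ be a real disc. For large $k$ there are a real disc $\phi^{(k)}$ and polynomials $h_1,\dots,h_m$ with the following properties. The discs $\phi^{(k)}$ converge to $\phi$ uniformly on $\{|\zeta|\le1\}$, we have $\sum|h_j|^2\le1$ on $\Omega$, and the matrix $H$ with columns $\langle h_j\circ\phi^{(k)}\rangle$ satisfies $\|H\|\le1$ and $\ln|\det H|\ge-o(km)$.*

*Proof.* Put $\psi_t(\zeta)=\phi(\zeta)+t(\zeta,\zeta^s,1,0,\dots,0)$, and consider the monomials

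$$g_{ab}(z)=z_1^az_2^bz_3^{2s-a-b},\qquad0\le a,b<s.$$

The coefficient of $t^{2s}$ in $g_{ab}\circ\psi_t$ is $\zeta^{a+bs}$. Hence the determinant of the vectors $\langle g_{ab}\circ\psi_t\rangle$ is, up to sign, a monic polynomial in $t$ of degree $2sm$. By Chebyshev's inequality for monic polynomials, its modulus is at least $(2k)^{-2sm}$ for some real $t$ with $|t|\le1/k$.

For this $t$ put $\phi^{(k)}=\rho\circ\psi_t$. By homogeneity, replacing $\psi_t$ with $\phi^{(k)}$ multiplies the determinant by $(\psi_t(0)\cdot\psi_t(0))^{-sm}\ge4^{-sm}$. Take for the $h_j$ the polynomials $g_{ab}/(se^{2s\tau})$. Since $|z|\le e^\tau$ on $\Omega$, we have $\sum|h_j|^2\le1$, and so $\|H\|\le1$. Finally, $\ln|\det H|\ge-Csm\ln k=-o(km)$. ∎

We now combine many discs. Fix a finite family of real discs. Let $\Phi_i=R_i\phi_i^{(k)}$, $1\le i\le M$, where each $\phi_i$ belongs to the family, $R_i\in SO(q+1)$, and $Mm=O(k^q)$. For large $k$, all these discs lie in $\Omega_{\tau_1}$ for a fixed $\tau_1<\tau$. The error terms below are uniform in the choice of the $\phi_i$ and $R_i$.

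Write $\mathcal A=\mathcal A_\tau$, with norm $\|\cdot\|$, and put $w=V-\tau$. Let $O_i$ be the outer function with $|O_i|=e^{-kw\circ\Phi_i}$ on $\mathbb T$, and define $J_if=\langle O_i\cdot f\circ\Phi_i\rangle$. Then

$$|J_if|^2\le\int|f|^2e^{-2kw}d\sigma_{\Phi_i},\qquad J_i(hf)=T[h\circ\Phi_i]J_if.\tag{17}$$

Consider the norms

$$\|f\|_{(0)}^2=\|f\|^2+\sum_j|J_jf|^2,\qquad\|f\|_{(i)}^2=\|f\|^2+\sum_{j\ne i}|J_jf|^2.$$

By (17), multiplication by a polynomial bounded by $1$ on $\Omega$ is a contraction in each of them. Let $\Gamma(z)$ and $\Gamma_i(z)$ be the corresponding norms of evaluation at $z$, and let $\Gamma_*=\max_i\Gamma_i$. These functions are continuous, their logarithms are psh, and

$$(M+1)^{-1/2}e^{kw(z)}\le\Gamma(z)\le\Gamma_i(z)\le C(z),\tag{18}$$

with $C(z)$ locally bounded and independent of $k$. The first inequality follows from (6) and (17), applied to $f(z)=e^{-k\tau}(z\cdot(x-iy))^k$.

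By (7) there is an integer $L$ with the following property for large $k$. If $f$ lies in the unit ball of $\mathcal A$ or of $\mathcal H_K$ and has no harmonics of degree at most $Lk$, then

$$|f|\le e^{-2k\tau}\quad\text{on }\Omega_{\tau_1}.\tag{19}$$

Let $J=(J_i):\mathcal A\to\mathbb C^{Mm}$ and $G=I+JJ^*$. Let $\Delta_i$ be the $i$th diagonal block of $G^{-1}$. By the Schur complement formula,

$$\pi_i:=\det\Delta_i^{-1}=\det(I+J_iJ_i^\dagger),$$

where $J_i^\dagger=(I+\sum_{j\ne i}J_j^*J_j)^{-1}J_i^*$ is the adjoint of $J_i$ for the norm $\|\cdot\|_{(i)}$.

We estimate the $\pi_i$ from both sides. Comparisons of weighted determinants are a standard tool for Fekete points [11].

**Lemma 3.4.** *We have*

$$\sum_{i=1}^M\ln\pi_i\le2D_k\int(\ln\Gamma_*-kw)\,d\mu+o(k^{q+1}).\tag{20}$$

*Proof.* Let $f\in\mathcal A$. Let $\xi_i$ be the image under $G^{-1}$ of the vector whose $i$th block is $J_if$ and whose other blocks vanish. Put $f_i=J^*\xi_i$ and $f_0=(I+J^*J)^{-1}f$. Then $f=f_0+\sum_if_i$ and $\|f_0\|_{(0)}\le\|f\|$.

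For $j\ne i$, the vector $J_jf_i$ is minus the $j$th block of $\xi_i$. Therefore

$$\|f_i\|_{(i)}^2\le\xi_i^*G\xi_i=(J_if)^*\Delta_iJ_if.$$

With $\Delta=\operatorname{diag}(\Delta_i)$, the Cauchy–Schwarz inequality gives

$$\int|f|^2\Gamma_*^{-2}d\mu\le(M+1)\big(\|f\|^2+(Jf)^*\Delta Jf\big).$$

Restrict these two forms to $\Pi_k$, and take determinants in the basis $e_{l,j}=Y_{l,j}/\|Y_{l,j}\|$. By (11) and $\|Y_{l,j}\|\le e^{l\tau}$, the logarithm of the determinant on the left is at least

$$-2\tau\sum_{l\le k}ld_l-2D_k\int\ln\Gamma_*\,d\mu.$$

The determinant on the right is at most $(M+1)^{D_k}$ times

$$\det(I+\Delta JJ^*)\le\det(I+\Delta G)=\det G\,\det(G^{-1}+\Delta)\le2^{Mm}\det G\prod_i\pi_i^{-1}.$$

The last step is Fischer's inequality.

It remains to bound $\det G$. Hadamard's inequality gives $\det G\le\prod_{l,j}(1+|Je_{l,j}|^2)$. By (7) and (17), for every $\delta>0$,

$$|Je_{l,j}|^2\le C_\delta Me^{\delta l}\max_{0\le t\le\tau_1}e^{2(k-l)(\tau-t)}.$$

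The maximum equals $e^{2\tau(k-l)}$ for $l\le k$. It is at most $1$ for $k<l\le2k$, and at most $e^{-l(\tau-\tau_1)}$ for $l>2k$. Since $\delta$ is arbitrary,

$$\ln\det G\le2\tau\sum_{l\le k}(k-l)d_l+o(k^{q+1}).$$

Combining these bounds, and using $w=-\tau$ on $S$, gives (20). ∎

**Lemma 3.5.** *For each $i$,*

$$\ln\pi_i\ge2m\int_0^{2\pi}(\ln\Gamma_i-kw)\big(\Phi_i(re^{\mathrm i\theta})\big)\frac{d\theta}{2\pi}-o(km).\tag{21}$$

*Proof.* Let $\|f\|_{(i)}\le1$, and put $F=O_i\cdot f\circ\Phi_i$. Then $|F|\le e^{Ck}$. Let $\Lambda$ be the mean of $\ln|F|$ on $|\zeta|=r$. We first show that

$$\ln\pi_i\ge2m\Lambda-o(km).\tag{22}$$

Since $\pi_i\ge1$, we may assume $\Lambda\ge0$. By Jensen's formula, the number $n$ of zeros of $F$ in $|\zeta|<r$ satisfies

$$n\le Ck/\ln(1/r)=Ck^{5/4}=o(m).$$

Write $F=BF_1$, where $B$ is the Blaschke product with these zeros. Then $|F_1|\le e^{Ck}$ and $\ln|F_1(0)|\ge\Lambda$.

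Take the polynomials $h_j$ of Lemma 3.3, composed with $R_i^{-1}$. The map $Uc=f\sum c_jh_j$ is a contraction from $\mathbb C^m$ to $(\mathcal A,\|\cdot\|_{(i)})$. Moreover $J_iU=T[B]Z$, where $Z=T[F_1]H$. Hence

$$\pi_i\ge\det\big(I+Z^*T[B]^*T[B]Z\big).$$

The contraction $T[B]$ is isometric on the products of the denominator of $B$ with polynomials of degree less than $m-n$. So $I-T[B]^*T[B]$ is a positive contraction of rank at most $n$. Since $\|Z\|\le e^{Ck}$,

$$\pi_i\ge(1+e^{2Ck})^{-n}\det(I+Z^*Z)\ge e^{-o(km)}|F_1(0)|^{2m}|\det H|^2.$$

This proves (22).

We now choose $f$. Let $E$ be the orthogonal complement, for $\|\cdot\|_{(i)}$, of the functions with no harmonics of degree at most $Lk$. Then $\dim E=D_{Lk}$. By (18) and (19), for large $k$ the norm on $E$ of evaluation at $z\in\Omega_{\tau_1}$ is at least $\Gamma_i(z)/2$. For $f$ uniformly distributed on the unit sphere of $E$, the mean of $\ln|f(z)|$ is therefore at least $\ln\Gamma_i(z)-O(\ln k)$.

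The mean of $\ln|O_i|$ on $|\zeta|=r$ is $-k\int w\,d\sigma_{\Phi_i}$. Since $r\to1$, this differs by $o(k)$ from the mean of $-kw\circ\Phi_i$ on $|\zeta|=r$. Averaging (22) over $f$ gives (21). ∎

*Proof of Theorem 3.1.* Write $\kappa=\kappa(\nu)$. It is positive by Theorem 3.2, whose proof is independent of this one. Fix $0<a<\kappa$ and $\epsilon>0$. For each large $N$, let $k$ be the largest integer with $D_k\le aN$, and put $M=[N/m]$. Then $M\to\infty$, $Mm/N\to1$ and $k/N^{1/q}\to(aq!/2)^{1/q}$.

We shall construct $N$-point sets $X_N$ such that

$$\limsup k^{-1}\ln\varepsilon_K(X_N)\le-\tau+\epsilon.\tag{23}$$

For large $N$ they will lie within $2\epsilon$ of $\operatorname{supp}\nu$, and their empirical measures will be within $4\epsilon$ of $\nu$ in the Wasserstein distance $W_1$. A diagonal argument with $a\to\kappa$ and $\epsilon\to0$, together with Theorem 2.1, then proves the theorem.

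*Step 1: the family of discs.* The set $\mathcal F$ of psh functions $v$ on $\Omega$ with $w\le v\le0$ is compact in $L^1_{\rm loc}$. By Lemma 3.1 and Hartogs' lemma, there is $\delta>0$ such that

$$v\in\mathcal F,\quad\int(v-w)\,d\mu\le\delta\quad\Longrightarrow\quad\max_Sv\le-\tau+\epsilon.\tag{24}$$

Let $\eta$ be the normalized Haar measure on the set of rotations which move every point of $S$ by at most $\epsilon$. For $v\in\mathcal F$ put

$$g_v(z)=\int(v-w)(Rz)\,d\eta(R).$$

Then $g_v\ge0$ and $\int g_v\,d\mu=\int(v-w)\,d\mu$. Multiply the $g_v$ by a fixed continuous cutoff with values in $[0,1]$ and compact support in $\Omega$, equal to $1$ on $S$. By Lemma 3.1(i), the resulting functions form a compact subset of $C(\overline\Omega)$, so the convergence in Lemma 3.2 is uniform on them.

We can therefore fix one measure $\alpha_j$ with two properties. First, the law of $\phi(0)$ under $\alpha_j$ is within $\epsilon$ of $\nu$. Second,

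$$\int(v-w)\,d\bar\sigma\ge\kappa\int(v-w)\,d\mu-(\kappa-a)\delta\qquad\text{for all }v\in\mathcal F.\tag{25}$$

Here $\bar\sigma$ is the law of $R\phi(\zeta)$, for independent $R\sim\eta$, $\phi\sim\alpha_j$ and uniform $\zeta\in\mathbb T$.

*Step 2: the choice of $M$ discs.* Draw $(\phi_i,R_i)$, $1\le i\le M$, independently from $\alpha_j\otimes\eta$. Let $\sigma_N$ be the law of $R\phi^{(k)}(r\zeta)$, and put $v_N=k^{-1}\ln\Gamma$ and

$$\Xi_N=\frac1{2kMm}\sum_i\ln\pi_i-\int(v_N-w)\,d\sigma_N.$$

The function $\Gamma_i$ is independent of $\Phi_i$, and $\Gamma_i\ge\Gamma$. Hence (21) gives $\mathbb E\,\Xi_N\ge-o(1)$. By (18) and (20), $\Xi_N$ is bounded above by a constant.

With probability tending to $1$, the empirical measure of the points $\phi_i(0)$ is within $2\epsilon$ of $\nu$. We can thus fix, for each large $N$, a realization with this property and with $\Xi_N\ge-o(1)$.

*Step 3: passage to the limit.* By (18), every subsequence of $(v_N)$ has a further subsequence which converges in $L^1_{\rm loc}$ to some $v\in\mathcal F$. We work along the latter. Lemma 3.1(i) gives

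$$\int(v_N-w)\,d\sigma_N\to\int(v-w)\,d\bar\sigma.$$

Since $D_s\ge(s+1)^2>m$, there is $p_i\in\Pi_s$ with $\langle p_i\circ\Phi_i\rangle=0$ and $\sup_\Omega|p_i|=1$. By (17),

$$|p_i|\Gamma_i\le\Gamma\le\Gamma_i.$$

By (7), $\max_S|p_i|\ge e^{-O(s)}$. Compactness and the maximum principle then give $k^{-1}\ln|p_i|\to0$ in $L^1_{\rm loc}$, for any choice $i=i(N)$. Consequently $k^{-1}\ln\Gamma_{i(N)}\to v$ in $L^1_{\rm loc}$ for any such choice. Hartogs' lemma now gives $\limsup k^{-1}\ln\Gamma_*\le v$ at every point.

From $\Xi_N\ge-o(1)$, (20) and Fatou's lemma we obtain

$$\int(v-w)\,d\bar\sigma\le a\int(v-w)\,d\mu.$$

Together with (25), this gives $\int(v-w)\,d\mu\le\delta$. By (24) and Hartogs' lemma, the whole sequence satisfies

$$\limsup_{N\to\infty}\ \max_S\,k^{-1}\ln\Gamma\le-\tau+\epsilon.\tag{26}$$

*Step 4: the knots.* Let $\|f\|_K\le1$, and suppose that every $f\circ\Phi_i$ vanishes to order at least $m$ at $0$. Let $g$ be the partial sum of $f$ of degree $Lk$. By (3), $\|g\|\le e^{o(k)}$. By (17) and (19), $|J_ig|=|J_i(g-f)|\le e^{-k\tau}$. Hence

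$$|f|\le e^{o(k)}\Gamma+e^{-2k\tau}\quad\text{on }S.\tag{27}$$

For fixed $N$, take the real knots $\Phi_i(nt)$, with $1\le i\le M$, $0\le n<m$ and $t>0$ small. The unit ball of $\mathcal H_K$ is compact for locally uniform convergence on $\Omega$. If functions in this ball vanish at these knots, then any limit $f$ as $t\to0$ has $\langle f\circ\Phi_i\rangle=0$ for all $i$. So for small $t$, the value of $\varepsilon_K$ for these knots is at most twice the maximum of the right side of (27).

The same compactness shows that $\varepsilon_K$ is upper semicontinuous in the tuple of knots, so coinciding knots may be moved slightly apart. Finally, add $N-Mm=o(N)$ further points near $\operatorname{supp}\nu$, which does not increase $\varepsilon_K$. The resulting sets have the required location and empirical measures, and (26) gives (23). ∎

*Proof of Theorem 3.2.* Let $\tau\le1$ and $y\in S$. Take $b$ from Lemma 2.3 with $t=\tau$, and put $u=\max(\ln|b|,-1)$. By (12), $|u(x)|\le Ce^{-\pi d(x,y)/(2\tau)}$ on $S$ and $\int|u|\,d\mu\ge c_q\tau^q$. This gives the upper bound.

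For the lower bound, let $U\le0$ be subharmonic on the strip $|\operatorname{Im}\zeta|<\tau$. For $\theta\ge0$, let $m_\theta$ be the minimum of $|U|$ on the disc $|\zeta-\theta|\le\tau/4$. Outside this disc, the maximum principle gives

$$U(\zeta)\le c\,m_\theta\ln\Big|\tanh\frac{\pi(\zeta-\theta)}{4\tau}\Big|,$$

with $c>0$ absolute. Hence $m_\theta\le Ce^{\pi\theta/(2\tau)}|U(0)|$, and this also holds when $0$ lies in the disc. By (15), the mean of $|U|$ over $[\theta-\tau/4,\theta+\tau/4]$ is at most $Cm_\theta$. Covering $[0,\pi]$ by such intervals gives

$$\int_0^\pi|U(\theta)|e^{-\pi\theta/(2\tau)}d\theta\le C(1+\tau)|U(0)|.$$

Apply this to $U(\zeta)=u(x\cos\zeta+x'\sin\zeta)$, where $u$ is as in (4) and $x,x'$ are orthonormal. Integration over $x'$ in polar coordinates gives

$$\int|u(y)|e^{-\pi d(x,y)/(2\tau)}d\mu(y)\le C_q(1+\tau)|u(x)|.$$

Integration against $d\nu(x)$ proves the lower bound in (14). ∎

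**Corollary 3.1.** *Fix $q\ge2$ and a cap of radius $\alpha\in(0,\pi)$. Let $K$ satisfy (3) with $\tau$ sufficiently small in terms of $\alpha$, and put $\omega=e^{-\pi(\pi-\alpha)/(2\tau)}$. There are $N$-point sets in the cap with*

$$\lim N^{-1/q}\ln\varepsilon_K(X_N)\le-c_q\,\tau^2\omega^{1/q}.$$

*All sets in the cap with mutual distances at least $\beta N^{-1/q}$ satisfy*

$$\liminf N^{-1/q}\ln\varepsilon_K(X_N)\ge-C_q\,\tau\omega/\beta.$$

*For fixed $\beta$, the ratio of the first bound to the second tends to infinity as $\gamma\to1$.*

*Proof.* Let $\nu$ be uniform on the concentric cap of radius $\alpha-\tau$. For each $y\in S$, this smaller cap contains a cap of radius $\tau$ whose points are all within $\pi-\alpha+3\tau$ of $y$. Hence $I(\nu)\ge c_q\tau^q\omega$. Theorems 3.1 and 3.2 give the first estimate, and (10) is the second. ∎

## REFERENCES

1. D. X. Zhou, The covering number in learning theory, *J. Complexity*, **18** (2002), 739-767.
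2. D. X. Zhou, Capacity of reproducing kernel spaces in learning theory, *IEEE Trans. Inform. Theory*, **49** (2003), 1743-1752.
3. B. H. Sheng, J. L. Wang and Z. X. Chen, The covering number for some Mercer kernel Hilbert spaces on the unit sphere, *Taiwanese J. Math.*, **15** (2011).
4. K. Jetter, J. Stöckler and J. D. Ward, Error estimates for scattered data interpolation on spheres, *Math. Comp.*, **68** (1999), 733-747.
5. T. Jordão and K. Gonzalez, A close look at the entropy numbers of the unit ball of the reproducing Hilbert space of isotropic positive definite kernels, arXiv:2304.14103.
6. T. Karvonen and C. J. Oates, Why not to use the Gaussian kernel, arXiv:2608.26974.
7. R. B. Platte and T. A. Driscoll, Polynomials and potential theory for Gaussian radial basis function interpolation, *SIAM J. Numer. Anal.*, **43** (2005), 750-766.
8. R. B. Platte, How fast do radial basis function interpolants of analytic functions converge?, *IMA J. Numer. Anal.*, **31** (2011), 1578-1597.
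9. C. Müller, *Spherical Harmonics*, Springer-Verlag, Berlin, 1966.
10. J. Marzo and J. Ortega-Cerdà, Equidistribution of Fekete points on the sphere, *Constr. Approx.*, **32** (2010), 513-521.
11. R. Berman, S. Boucksom and D. Witt Nyström, Fekete points and convergence towards equilibrium measures on complex manifolds, *Acta Math.*, **207** (2011), 1-27.
12. S. Nivoche, Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy, *Invent. Math.*, **158** (2004), 413-450.
13. J. I. Magnússon, A. Rashkovskii, R. Sigurdsson and P. J. Thomas, Limits of multipole pluricomplex Green functions, *Internat. J. Math.*, **23** (2012).
14. L. Hörmander, *Notions of Convexity*, Birkhäuser, Boston, 1994.
15. J. E. Fornæss and R. Narasimhan, The Levi problem on complex spaces with singularities, *Math. Ann.*, **248** (1980), 47-72.
16. N. Sibony, Prolongement des fonctions holomorphes bornées et métrique de Carathéodory, *Invent. Math.*, **29** (1975), 205-230.
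17. F. J. Narcowich, N. Sivakumar and J. D. Ward, Stability results for scattered-data interpolation on Euclidean spheres, *Adv. Comput. Math.*, **8** (1998), 137-163.
18. E. A. Poletsky, Holomorphic currents, *Indiana Univ. Math. J.*, **42** (1993), 85-144.
19. J.-P. Rosay, Poletsky theory of disks on holomorphic manifolds, *Indiana Univ. Math. J.*, **52** (2003), 157-169.
20. S. Bu and W. Schachermayer, Approximation of Jensen measures by image measures under holomorphic functions and applications, *Trans. Amer. Math. Soc.*, **331** (1992), 585-608.
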